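# A Short Stability Proof for the Improved Swing Equation Using Two Energy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and elementary proof of the region of attraction estimate of Monshizadeh, De Persis, Monshizadeh, and van der Schaft for a synchronous generator on an infinite bus, modeled by the improved swing equation. The estimate and its assumptions (a lower bound on the damping and an upper bound on the mechanical power) are unchanged. One power balance yields two nonincreasing energies, whose difference is proportional to the cube of the frequency error. Convergence then follows without an invariance principle. The same argument gives a larger estimate under weaker versions of both assumptions.

## I. Introduction

After a disturbance in a power network, each synchronous generator has to return to the frequency of the grid. The states from which it does so are usually estimated with an energy function for the *swing equation* [1]. That model converts torque into power at the nominal rotor speed, which is hard to justify for the large frequency excursions that can occur in microgrids.

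Zhou and Ohsawa [2] kept the actual speed in this conversion and obtained the *improved swing equation*. Its nonlinear analysis is due to Monshizadeh, De Persis, Monshizadeh, and van der Schaft [3]. Their main result, [3, Theorem 3], is an explicit estimate of the region of attraction in the *Single Machine Infinite Bus* (SMIB) scenario, for sufficiently large damping and moderate mechanical power. The proof combines a shifted energy function, a transcendental inequality for the angle, and LaSalle's invariance principle. A later local result for inverter networks [4] also relies on that principle, and constant power loads are studied in [5]. We know of no other proof of the SMIB estimate.

In this paper, we prove this estimate under its original assumptions, using only one-variable calculus and the basic existence theory of differential equations. The observation is that the extra inertial term of the improved model enters the energy balance as a total derivative. It therefore supplies a second monotone energy, and the limits of the two energies force the state to converge.

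Section II recalls the model, and Section III briefly treats a constant load. Section IV contains the proof for the SMIB scenario, a comparison with the original proof, and a larger estimate. Section V evaluates both estimates in an example.

## II. The Improved Swing Equation

Let $\omega>0$ be the rotor speed, $\omega^*>0$ its nominal value, $J>0$ the moment of inertia, and $D_d>0$ the damping coefficient. With mechanical input power $P_m$ and electrical output power $P_e$, the torque balance multiplied by $\omega$ is

$$J\omega\dot\omega+D_d\,\omega(\omega-\omega^*)=P_m-P_e. \tag{1}$$

This is the improved swing equation. Replacing the coefficients $J\omega$ and $D_d\omega$ by $J\omega^*$ and $D_d\omega^*$ gives the conventional one.

## III. Synchronous Generator Feeding a Constant Load

For constant $P_m$ and $P_e$ the system is scalar, and no energy function is needed. Suppose that $\Delta:=\omega^{*2}+4(P_m-P_e)/D_d>0$, and put

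$$\bar\omega_s=\tfrac12(\omega^*+\sqrt\Delta),\qquad \bar\omega_u=\tfrac12(\omega^*-\sqrt\Delta).$$

**Proposition 1.** *If $P_m$ and $P_e$ are constant and $\Delta>0$, then every solution of (1) with $\omega(0)>\max(0,\bar\omega_u)$ converges to $\bar\omega_s$.*

*Proof.* Equation (1) factors as $J\omega\dot\omega=D_d(\bar\omega_s-\omega)(\omega-\bar\omega_u)$. On the given half-line, $\dot\omega$ thus has the sign of $\bar\omega_s-\omega$, and the solution tends monotonically to the only equilibrium there. ∎

This contains [3, Theorem 1]. The corresponding half-line for a closely related model appears in [5, Section 6].

## IV. Synchronous Generator on an Infinite Bus

We now connect the generator, through an inductive line, to a bus of fixed voltage and frequency $\omega^*$. Then $P_e=\gamma\sin\delta$, where $\gamma>0$ is constant and $\delta$ is the angle of the generator relative to the bus.

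### A. Stability

For a constant input $0<P_m<\gamma$, the dynamics are

$$\dot\delta=\omega-\omega^*,\qquad J\omega\dot\omega+D_d\,\omega(\omega-\omega^*)=P_m-\gamma\sin\delta. \tag{2}$$

The equilibrium of interest is $(\bar\delta,\omega^*)$, where $\bar\delta=\arcsin(P_m/\gamma)\in(0,\frac\pi2)$. Following [3], define $V(\delta,\omega)=V_k(\omega)+V_p(\delta)$ by

$$V_k(\omega)=\tfrac12J(\omega-\omega^*)^2,\qquad V_p(\delta)=\frac{\gamma}{\omega^*}\big[\cos\bar\delta-\cos\delta-(\delta-\bar\delta)\sin\bar\delta\big].$$

**Theorem 1** ([3, Theorem 3]). *Suppose that*

$$\omega^*>\sqrt{\gamma/D_d}\qquad\text{and}\qquad 0<\frac{P_m}{\gamma}<\frac2\pi. \tag{3}$$

*Put $c_k=\frac12J\big(\omega^*-\frac{\gamma}{D_d\omega^*}\big)^2$, $c_p=V_p(\frac\pi2)$, and $c=\min(c_k,c_p)$. Then every solution of (2) that starts in*

$$\Omega=\{(\delta,\omega)\in[-\pi,\pi]\times\mathbb R:\ V(\delta,\omega)\le c\}$$

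*exists for all $t\ge0$ and converges to $(\bar\delta,\omega^*)$.*

*Proof.* **Two energies.** Write $x=\omega-\omega^*$ and $E=V+\frac{J}{3\omega^*}x^3$. Since $\omega^*V_p'=\gamma\sin\delta-P_m$, the second equation in (2) reads $\omega^*(J\dot\omega+V_p')=-x(J\dot\omega+D_d\omega)$. Multiplying by $x=\dot\delta$ gives

$$\omega^*\dot V=-x^2(J\dot\omega+D_d\omega),\qquad\text{that is,}\qquad \omega^*\dot E=-D_d\,\omega x^2. \tag{4}$$

On the open half-plane $H=\{(\delta,\omega):D_d\omega^*\omega>\gamma-P_m\}$ we have $\omega>0$ and, by (2),

$$\omega(J\dot\omega+D_d\omega)=D_d\omega^*\omega+P_m-\gamma\sin\delta>0.$$

Hence both $V$ and $E$ are nonincreasing along solutions in $H$.

**Confinement.** On $[-\pi,\pi]$, the function $V_p$ falls to $V_p(\bar\delta)=0$, rises until $\pi-\bar\delta>\frac\pi2$, and then falls again. At the endpoints, (3) gives

$$\omega^*\big(V_p(\pm\pi)-c_p\big)\ge\gamma-\tfrac\pi2P_m>0.$$

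On $\Omega$ we therefore have $-\pi<\delta\le\frac\pi2$ and $V_p\ge0$. The latter gives $V_k\le c_k$, and so $D_d\omega^*\omega\ge\gamma$ by (3). Thus $\Omega$ is a compact subset of the open set $H\cap\{|\delta|<\pi\}$. To leave $\Omega$, a solution would have to increase $V$ inside this open set, which is impossible. So it exists and remains in $\Omega$ for all $t\ge0$.

**Convergence.** Being monotone and bounded, $V$ and $E$ have limits as $t\to\infty$. Hence so does $E-V=\frac{J}{3\omega^*}x^3$, and with it $\omega$ and $V_p(\delta)=V-V_k$. Any angle strictly between $\liminf\delta$ and $\limsup\delta$ is visited at arbitrarily late times, so $V_p$ takes the same value at all such angles. As $V_p$ is constant on no interval, $\delta$ converges too. By (2), $(\dot\delta,\dot\omega)$ then has a limit, which is zero because the solution is bounded. The solution therefore tends to an equilibrium, and the only one with $-\pi<\delta\le\frac\pi2$ is $(\bar\delta,\omega^*)$. ∎

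**Remark 1.** For the conventional swing equation, the term $Jx^2\dot\omega$ is absent from (4), and the same multiplication produces only one energy. The shortcut comes from the very term that the conventional model discards.

### B. Comparison with the Original Proof

The function $V$, and the use of the bound $\omega\ge\gamma/(D_d\omega^*)$ to obtain $\dot V\le0$, are taken from [3]. The simplification lies in two places.

First, LaSalle's principle is not used, and no other convergence theorem for dynamical systems replaces it. We need neither limit sets, nor continuous dependence on initial conditions, nor the invariant subsets of $\{\dot V=0\}$. It suffices that bounded monotone functions have limits. The second energy costs no further calculation, because the two equalities in (4) are the same identity.

Second, [3] locates the angle through convexity and the inequality $\cos\delta>(\frac\pi2-\delta)\sin\bar\delta$, whose solution set is described by an implicit root and illustrated by a figure. Here the sign of $V_p'$ and the values $V_p(\pm\pi)$ suffice. This also explains the constant $2/\pi$ in (3): that bound says exactly that $V_p(\pi)>V_p(\frac\pi2)$.

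**Remark 2.** Multiplication by $\dot\delta$ is the classical way to construct a transient energy function [1], and we claim no priority for $E$ itself. The use of a second function to handle a semidefinite $\dot V$ goes back to Matrosov [6]. Recognizing $x^2\dot x$ as the derivative of $x^3/3$ is the device behind Tao's alternative to Barbălat's lemma [7]; see also [8]. None of these results is invoked above, since the cubic term is already present in the power balance.

### C. A Larger Region of Attraction Estimate

The proof applies to larger sublevel sets if $[-\pi,\pi]$ is replaced by the interval $I=[-\pi-\bar\delta,\ \pi-\bar\delta]$ between the two neighboring equilibria.

**Corollary 1.** *Suppose that $0<P_m<\gamma$ and $D_d\omega^{*2}>\gamma-P_m$. Put $\tilde c_k=\frac12J\big(\omega^*-\frac{\gamma-P_m}{D_d\omega^*}\big)^2$ and $c_p=V_p(\frac\pi2)$. Then every solution of (2) that starts in*

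$$\tilde\Omega=\{(\delta,\omega)\in I\times\mathbb R:\ V(\delta,\omega)<\min(\tilde c_k,2c_p)\}$$

*converges to $(\bar\delta,\omega^*)$.*

*Proof.* The monotonicity of $V$ and $E$ in $H$ requires only $0<P_m<\gamma$. In the interior of $I$, the derivative $V_p'$ has the sign of $\delta-\bar\delta$, so $V_p\ge0$ on $I$. Substitution gives

$$V_p(\pi-\bar\delta)=2c_p,\qquad V_p(-\pi-\bar\delta)=2c_p+2\pi P_m/\omega^*.$$

Let $r$ be the initial value of $V$. The set $\{(\delta,\omega)\in I\times\mathbb R:V\le r\}$ is compact, and it lies in $H$ because $r<\tilde c_k$. Since $r<2c_p$, its angles are interior to $I$, and its only equilibrium is $(\bar\delta,\omega^*)$. As in the proof of Theorem 1, the solution cannot leave this set, and the convergence step applies unchanged. ∎

**Remark 3.** Under (3), we have $c<\min(\tilde c_k,2c_p)$ and $(-\pi,\frac\pi2]\subset I$, so $\tilde\Omega$ strictly contains $\Omega$. No level above $2c_p$ is admissible, since the set would then contain the equilibrium $(\pi-\bar\delta,\omega^*)$. The energy of this equilibrium is also the familiar critical level for the conventional model [1].

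## V. Numerical Example

We take the parameters used in [3], namely $J\omega^*=0.2$, $D_d\omega^*=0.04$, $\omega^*=120\pi$, $\gamma=2$, and $P_m=1$. Then $\bar\delta=\frac\pi6$, condition (3) holds, and

$$\omega^*c_p=\sqrt3-\tfrac\pi3\approx0.685,\qquad \omega^*c_k=0.1\,(120\pi-50)^2\approx1.07\times10^4.$$

The levels in Theorem 1 and Corollary 1 are therefore $c_p$ and $2c_p$. At $\delta=\bar\delta$, the theorem covers speed deviations up to about $2.62$ rad/s, and the corollary up to about $3.70$ rad/s. At $\omega=\omega^*$, the upper limit on the angle increases from $\frac\pi2$ (included) to $\frac{5\pi}6$ (excluded).

## VI. Conclusion and Future Work

We have derived the SMIB estimate of [3], under its original assumptions, from one power balance read in two ways. The two resulting energies give convergence directly, and the same argument yields a larger estimate whenever $0<P_m<\gamma$ and $D_d\omega^{*2}>\gamma-P_m$. For several machines, the analogous difference of energies is a weighted sum of cubes, which no longer determines the individual frequencies. An equally direct argument for networks is left for future work.
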